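# Sampled Barriers under Correlated Device Failure: Near-Optimal Progress for Power-Law Lag Bounds and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Synchronous Parallel (PSP) replaces a global barrier with a wait on a few sampled peers. Behfar and Mortier recently added availability predictions and co-failure statistics, aiming to keep PSP fast and fair when devices fail together. We ask how well any such scheme can do. Call a schedule fair if, for every $\phi$, the slowest $\phi$-fraction of the $n$ workers trails the fastest by at most $D\phi^{-1/p}$ steps in expectation. Failures may be arbitrarily correlated across devices and time, but do not react to the barrier's random choices. Messages are instantaneous, and published values remain readable while their owner is offline.

For every $p,\eta>0$ we construct a sampled barrier that uses no availability estimates and an amortised constant number of messages per step. On every failure trace it is fair up to a constant factor. Its expected progress is at least $(1-\eta)$ times that of the best fair centralised schedule that knows the future, less $O(D)$ steps. The constants depend only on $p$ and $\eta$. For $p<2$ the barrier reads only step counters; for $p\ge2$ workers also relay minima of counters. This threshold is exact for monotone barriers that see only the counters of a prescribed, amortised constant number of fresh uniform samples: for $p\ge2$, every fair barrier of that kind loses a factor $\Omega(n^{1/p}/\log n)$ on some trace.

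## 1 Introduction

Barrier control decides how far some workers may run ahead of others. Bulk Synchronous Parallel (BSP) permits no lead [3], Stale Synchronous Parallel (SSP) permits a bounded lead [4], and asynchronous execution permits any lead. BSP and SSP need global state and can be halted by one device. Asynchronous execution lets the most available devices dominate training. PSP [2] avoids global state by applying the BSP or SSP test to a random sample.

Behfar and Mortier [1] point out that in Federated Learning (FL), devices that fail together often hold similar data. An outage can then remove a whole class from training. Their Availability-Weighted PSP (AW-PSP) steers sampling with availability and co-failure estimates held in a Distributed Hash Table (DHT), and improves fairness in trace-driven experiments.

This leaves two questions: (*i*) how much progress is compatible with fair participation on a given failure trace, and (*ii*) what information a barrier needs to achieve it. The throughput analyses of local synchronisation that we know of assume independent delays [6–11], and so answer neither.

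We answer both for power-law lag bounds, which let a small group fall further behind than a large one. Our barrier, *Multi-Scale PSP* (MS-PSP), draws small samples often and larger samples rarely, and waits for all but a fixed number of each sample. An isolated failure then rarely blocks anyone. A group that falls too far behind starts a cascade that halts the system until the group recovers.

Within the model of §2, we make three contributions.

- (*i*) We give a shortest-path formula that bounds the progress of every fair schedule on every trace (§3.1).
- (*ii*) We prove that MS-PSP attains a $(1-\eta)$ fraction of this bound, up to an additive term, with the lag bound relaxed by a constant factor (§4.1).
- (*iii*) We prove that monotone counter-only barriers with bounded sampling rate can do this exactly when $p<2$ (§4.2).

We also derive consequences for scalability and convex training (§4.3, §4.4). Proofs are in Appendix A.

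## 2 The Problem

**Traces.** There are $n\ge2$ workers. A *trace* is any sequence of sets $A_1,A_2,\ldots\subseteq[n]$, where $A_t$ contains the workers online in slot $t$. Let $N_i(s,t]$ count the slots in $(s,t]$ in which worker $i$ is online. The trace is fixed before the barrier makes its random choices. Random traces independent of those choices are covered by conditioning.

**Schedules.** An online worker may complete one training step per slot, and any number of workers may do so at once. Its *counter* $c_i(t)$ is the number of steps completed by the end of slot $t$, with $c_i(0)=0$. A *schedule* is any rule for deciding which online workers step. It may be randomised and centralised, and may know the whole trace.

**Progress and fairness.** Sort the counters as $c_{(1)}(t)\le\dots\le c_{(n)}(t)$. Define the *progress* and the *spreads* by

$$M(t)=c_{(\lceil n/2\rceil)}(t),\qquad \Delta_m(t)=c_{(n+1-m)}(t)-c_{(m)}(t),\quad 1\le m\le\lceil n/2\rceil .$$

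Given a nonincreasing function $\lambda:(0,1]\to[1,\infty)$, a schedule is *$\lambda$-fair* if

$$\mathbb E\,\Delta_m(t)\le\lambda(m/n)\quad\text{for all }m,t.$$

Let $\mathrm{OPT}_\lambda(T)$ be the supremum of $\mathbb E M(T)$ over $\lambda$-fair schedules on the given trace. Our main case is

$$\lambda(\phi)=D\phi^{-1/p},\qquad D\ge1,\ p>0. \tag{1}$$

This definition does not depend on where the data lies. If $m$ workers hold a class, one of them is at most $\Delta_m$ steps behind the median. Moreover,

$$\frac1{n^2}\sum_{i,j}|c_i-c_j|\le\frac2n\sum_m\Delta_m .$$

For $p>1$, (1) therefore bounds the expected mean difference of the counters by $O(D)$. This mean difference is the numerator of the Gini coefficient used in [1].

**Barriers.** After step $k$, a worker waits until its *gate $k$* is open. It then steps in its next online slot. Gates are evaluated on values published by the end of the previous slot. We treat the DHT as reliable and instantaneous. Waiting for a peer's value to reach a threshold costs one request and one notification.

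In PSP with staleness $s$, gate $k$ draws one or more peers, independently across workers and steps. It opens when all of those peers have completed step $k-s$. Weighted PSP uses non-uniform draws. Even mild failures defeat both.

**Proposition 1.** *Let $n\ge5$, $\lambda(\phi)=\phi^{-1/p}$ and $y=\lfloor(n/2)^{1/p}\rfloor$. Let the workers go offline one at a time, in cyclic order, for $y$ slots each. Then $\mathrm{OPT}_\lambda(T)\ge\lfloor T/2\rfloor$.*

*Consider weighted PSP whose draws give every worker probability at least $a/n$, with weights that are fixed in advance but may depend on the entire trace. It has*

$$\mathbb E M(T)\le C(a,s)\,\lceil T/y\rceil\log n .$$

Thus PSP can lose a factor of order $n^{1/p}/\log n$ with only one device offline at a time. Each blocked worker becomes a straggler and blocks others. Weights bounded below cannot prevent this, even with perfect predictions.

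## 3 Multi-Scale PSP

### 3.1 Modelling the Progress a Trace Allows

Fix $\lambda$ as in (1), and put $D'=2^{1+1/p}D$. Define $\Psi(0)=0$ and

$$\Psi(t)=\min_{0\le s<t,\ \emptyset\ne S\subseteq[n]}\Big\{\Psi(s)+\max_{i\in S}N_i(s,t]+D'\big(n/|S|\big)^{1/p}\Big\}. \tag{2}$$

The minimum cuts time into intervals and names a bottleneck group for each. An interval is charged for the work its group could do and for the lag that group is allowed. The barrier never computes $\Psi$.

### 3.2 Scales and Relays

Set

$$r=\lfloor1/p\rfloor+2,\qquad d=\lfloor p/2\rfloor,\qquad \theta=\frac{p(r-1)}{r(d+1)} .$$

Then $p(r-1)>1$ and $\theta<1$. Given an integer block length $L$, scale $j=0,1,\ldots$ has period and sample size

$$\ell_j=L2^j,\qquad b_j=4r\lceil2^{\theta j}\rceil .$$

Write $v_i^{j,0}=\lfloor c_i/\ell_j\rfloor$. If $p<2$, then $d=0$ and nothing beyond the counters is published.

If $p\ge2$, fix for each scale permutations $\sigma_1,\dots,\sigma_{b_j}$ of $[n]$ satisfying

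$$\Big|\bigcup_a\sigma_a^{-1}(S)\Big|\ge\tfrac1{16}\min(n,\,b_j|S|)\quad\text{for all }S\subseteq[n]. \tag{3}$$

Such permutations exist (§A.1). Each worker publishes *relay values* $v_i^{j,1},\dots,v_i^{j,d}$, initially zero. Whenever it is online, it sets

$$v_i^{j,e}(t)=\min_a\,v^{j,e-1}_{\sigma_a(i)}(t-1),\qquad 1\le e\le d.$$

Only changes to these values are transmitted.

### 3.3 The Barrier

Let $k$ be a positive multiple of $\ell_j$. Worker $i$ is *late at depth $e$* for $(j,k)$ if $v_i^{j,e}<k/\ell_j-1$. At depth zero, this means that $c_i<k-\ell_j$.

> **Algorithm 1: gate $k$ of MS-PSP.**
> 1. For every $j$ such that $\ell_j$ divides $k$, draw $b_j$ workers independently and uniformly, with replacement.
> 2. Wait until, for each such $j$, at most $r-1$ of its draws are late at depth $d$ for $(j,k)$.

For $1<p<2$ the rule is simple. Every $L2^j$ steps, sample about $2^{jp/2}$ peers, and wait until all but one are at most $L2^j$ steps behind.

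## 4 Evaluation

Our evaluation is analytical and addresses four questions.

- **RQ1:** How close does MS-PSP come to the best fair schedule?
- **RQ2:** When are counters alone enough?
- **RQ3:** Does progress scale when failures are correlated?
- **RQ4:** Does training optimise the intended objective?

### 4.1 Progress and Fairness on Every Trace

**Theorem 2 (Near-optimality).** *Fix $p>0$ and $\eta\in(0,1)$. There is a constant $C=C(p,\eta)$, and for each $D\ge1$ a block length $L\in[D,CD]$, with the following properties. For every $n$, every trace and every $T$, with $\lambda$ as in (1):*

*(a) MS-PSP is $C\lambda$-fair.*

*(b) $\mathrm{OPT}_\lambda(T)\le\Psi(T)$, and MS-PSP satisfies $\mathbb E(\Psi(T)-M(T))_+\le\eta\Psi(T)+CD$. In particular,*

$$\mathbb E M(T)\ge(1-\eta)\,\mathrm{OPT}_\lambda(T)-CD .$$

*(c) The number of barrier messages is at most $C/D$ times the total number of completed steps.*

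The benchmark includes every selection rule that meets the lag bound, whatever predictions or correlation estimates it uses. A constant factor of extra lag therefore compensates for all such knowledge, up to the stated losses.

### 4.2 When Counters Suffice

A *monotone counter-only barrier* is specified by integers $\beta_k\ge0$ and gate rules common to all workers. Both may depend on $n$. Gate $k$ uses $\beta_k$ fresh independent uniform draws and a fresh private coin. Given the coin, its state is a nondecreasing Boolean function of the values $\min(c_j,k)$ of the drawn workers. It is open when all these values equal $k$.

The barrier has *rate* $B$ if $\sum_{k\le K}\beta_k\le BK$ for all $K$. PSP is such a barrier. So is MS-PSP for $p<2$, with rate $O(1/D)$.

**Theorem 3 (Square-root threshold).** *Let $\lambda:(0,1]\to[1,\infty)$ be nonincreasing, and suppose that*

$$\sum_{q=3}^{q_1}\frac{2^{q/2}}{\lambda(2^{-q})}>700B. \tag{4}$$

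*Consider a monotone counter-only barrier of rate $B$ on $n\ge2^{q_1}$ workers that is $\lambda$-fair on every trace. If $m\ge1$ workers are never online and the rest are always online, then*

$$\sup_T\mathbb E M(T)\le C(\lambda,q_1)\log(en/m).$$

For $p\ge2$ and any constant multiple of (1), the series in (4) diverges. Thus $q_1$ can be chosen independently of $n$, and one absent worker stops the barrier after $O(\log n)$ expected steps. A fair schedule can instead run the other workers in lockstep for $\lfloor Dn^{1/p}\rfloor$ steps.

Together, the theorems classify the power laws. **A monotone counter-only barrier of bounded rate can be fair and competitive for (1), with constants independent of $n$, if and only if $p<2$.** Relaying minima over a fixed overlay removes this restriction.

### 4.3 Scalability

For a target rate $\rho\in(0,1]$, define the backlog

$$W_i(t)=\max_{s\le t}\{\rho(t-s)-N_i(s,t]\}.$$

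It depends only on the availability of worker $i$.

**Corollary 4.** *Let the trace be random and independent of the barrier's draws. Suppose that $\frac1n\sum_i\mathbb E W_i(t)^p\le D^p$ for all $t$. Then MS-PSP with $\eta=1/2$ has*

$$\mathbb E M(T)\ge\frac{\rho T}{16\cdot4^{1/p}}-CD,$$

*whatever the number of workers and the dependence between them.*

### 4.4 Convergence with Heterogeneous Data

Let $F=\frac1n\sum_if_i$. Each $f_i$ is convex, with subgradients of norm at most $G$, on a compact convex set of diameter $R$. The functions need not resemble one another.

Fix $K,T\ge1$. In each slot up to $T$, every worker taking one of its first $K$ steps computes a subgradient $g_i$ at the current shared model. The model moves by $-\frac\alpha n\sum g_i$ and is projected onto the set. Let $x_{ik}$ be the model read by step $k$ of worker $i$, or the final model if that step is unfinished at time $T$. Output

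$$\bar x=\frac1{nK}\sum_{i}\sum_{k\le K}x_{ik}.$$

**Corollary 5.** *For $p>1$ and $\alpha=R/(G\sqrt{DK})$, MS-PSP satisfies, on every trace,*

$$\mathbb E\big[(F(\bar x)-\min F)\,\mathbf 1\{M(T)\ge K\}\big]\le C(p,\eta)\,GR\sqrt{D/K}.$$

*If $K\le\Psi(T)/2$, then $\Pr(M(T)<K)\le2\eta+2CD/\Psi(T)$.*

The bound has no error floor from correlation between data and availability.

## 5 Related Work

The closest works are PSP [2] and AW-PSP [1]. The former bounds learning error in terms of a lag distribution, and already suggests passing a barrier when a threshold share of the sample has arrived. The latter bounds convergence in terms of an assumed sampling distortion. Neither compares progress with the best fair schedule.

Skipping stragglers is an established technique, used in partial barriers [12] and backup workers [13, 14]. Begunov and Tyurin [15] show that waiting for a fixed number of workers gives optimal optimisation time in several regimes. That rule does not limit the lag of the skipped workers.

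Local synchronisation with independent delays is studied in [6–9], including heavy-tailed delays in [7, 9]. Mean-field analyses of randomly sampled peers [10, 11] assume identical workers with Poisson clocks. To our knowledge, no earlier published analysis gives a sampled barrier a near-optimal guarantee on every trace, or identifies the threshold in Theorem 3.

Several of our ingredients are borrowed. The square root comes from bootstrap percolation [5]: when two active neighbours are required, the critical seed density is of order the inverse square of the degree. Relaying resembles the dissemination barrier [16], and the overlay uses Pinsker's random-expander argument [17]. Comparing with an offline optimum under relaxed resources follows [18]. Corollary 5 adapts the reordering arguments of [2, 4].

## 6 Conclusion

For power-law lag bounds, a sampled barrier can nearly match a clairvoyant central scheduler on every trace, given a constant factor more lag. Counters suffice for $p<2$. For $p\ge2$, monotone counter-only barriers of bounded rate fail, while relayed minima succeed.

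Our constants are large and unoptimised, and the message bound is amortised. We have not treated DHT failures, message delays, limits on cohort size, or failures that react to the sampled peers.

## Appendix A: Proofs of the Guarantees

### A.1 Probability Space, Overlay and Message Cost

Make all draws in advance, so that each gate has an opening time whether or not its worker has reached it. Published values never decrease, so an open gate stays open.

Let $\tau_{i,k}$ be the slot in which worker $i$ completes step $k$, with $\tau_{i,0}=0$. Let $\mathcal F_k$ be generated by the randomness of all gates with index below $k$. Then $\tau_{i,k}$ is $\mathcal F_k$-measurable. Lateness for $(j,k)$, at every depth and time, is determined by the trace and the times $\tau_{\cdot,k-\ell_j}$. Hence, given $\mathcal F_k$, the opening times of gate $k$ are independent across workers.

When a horizon $T$ is fixed, we put all workers online after $T$. This changes nothing up to $T$ and makes all completion and opening times finite.

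**Existence of the overlay.** Write $b=b_j$, a multiple of 4. If $b>n/2$, the cyclic shifts by $1,\dots,b$ satisfy (3).

Otherwise take independent uniform permutations. For $m\le n/(2b)$, put $u=bm/4\in[m,n/8]$. The probability that some $m$-set has at most $u$ preimages in total is at most

$$\binom nm\binom nu(u/n)^{bm}\le(en/u)^{2u}(u/n)^{4u}\le(e/8)^{2m}.$$

These bounds sum to less than one, so some choice gives each such set more than $bm/4$ preimages. Every larger set contains a subset of size $\lfloor n/(2b)\rfloor\ge n/(4b)$. This proves (3).

**Proof of Theorem 2(c).** A worker makes at most $\sum_jb_j/\ell_j\le C/L$ draws per completed step, because $\theta<1$. Since $\sigma_1$ is a permutation,

$$\sum_iv_i^{j,e}\le\sum_iv_i^{j,e-1}\le\dots\le\sum_ic_i/\ell_j .$$

Each change raises a value by at least one and is sent to at most $b_j$ relays. Relaying therefore costs at most $d\sum_jb_j/\ell_j$ messages per completed step. The choice of $L$ in §A.4 has $L\ge D$. ∎

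### A.2 An Upper Bound for Every Fair Schedule

**Lemma 6.** *For any $\lambda$-fair schedule, times $s<t$ and nonempty set $S$,*

$$\mathbb E M(t)\le\mathbb E M(s)+\max_{i\in S}N_i(s,t]+2\lambda\big(\lceil|S|/2\rceil/n\big).$$

*Proof.* Put $m=\lceil|S|/2\rceil$. At most $m-1$ workers exceed $c_{(n+1-m)}(s)$ at time $s$, so at least $m$ members of $S$ do not. Thus

$$c_{(m)}(t)\le c_{(n+1-m)}(s)+\max_{i\in S}N_i(s,t].$$

Now use $M(t)\le c_{(m)}(t)+\Delta_m(t)$ and $c_{(n+1-m)}(s)\le M(s)+\Delta_m(s)$, and take expectations. ∎

Under (1), the last term in Lemma 6 is at most $D'(n/|S|)^{1/p}$. Induction in (2) gives $\mathrm{OPT}_\lambda(T)\le\Psi(T)$.

### A.3 Fairness of MS-PSP

In this subsection, constants depend only on $p$.

**Lemma 7.** *Let $m\ge1$ and $0<c_0\le1$. Suppose at least $n/2$ independent events each have probability at least $c_0m/n$. With probability at least $c_0/12$, at least $c_0m/4$ of them occur.*

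*Proof.* Their number has mean $\mu\ge c_0m/2$ and variance at most $\mu$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/(4(1+\mu))\ge c_0/12$. ∎

**Lemma 8.** *Let $\kappa$ be a bounded stopping time for $(\mathcal F_k)$. Let the finite time $t$ and the integer $m\ge1$ be $\mathcal F_\kappa$-measurable. Put $U_k=|\{i:c_i(t)<k\}|$, and suppose $U_\kappa\ge m$. Let $\kappa'=\min\{k\ge\kappa:U_k>n/2\}$. Then, for integers $y\ge0$,*

$$\mathbb E[\kappa'-\kappa\mid\mathcal F_\kappa]\le CL(n/m)^{1/p},\qquad \mathbb E[n-U_{\kappa'+y}\mid\mathcal F_\kappa]\le Cn\,e^{-y/(CL)}.$$

*Proof.* **Step 1: one gate.** Given $x\in(0,1]$, take the least $j\ge0$ with $2^{jp}x\ge1$. Put $\ell(x)=\ell_j\le2Lx^{-1/p}$.

Suppose that $k\ge\kappa$ is a positive multiple of $\ell(x)$ and that $U_{k-\ell(x)}\ge xn$. A worker is late at depth $e$ whenever one of its overlay neighbours is late at depth $e-1$. By (3), the fraction late at depth $d$ at time $t$ is at least

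$$f=16^{-d}\min(1,b_j^dx).$$

Split the $b_j$ draws into $r$ equal groups. Since $2^{\theta j(d+1)}\ge x^{-(r-1)/r}$, we have $fb_j/r\ge16^{-d}x^{1/r}$. Each group therefore contains a late worker with probability at least $16^{-d}x^{1/r}/2$. For a constant $c_0\in(0,1]$, it follows that

$$\Pr(\text{gate $k$ of worker $i$ is closed at time }t\mid\mathcal F_k)\ge c_0x. \tag{5}$$

These events are conditionally independent, and each such worker is counted in $U_{k+1}$.

**Step 2: growth to one half.** Put $m_a=m(1+c_0/4)^a$. Stage $a$ consists of the indices $k\in[\kappa,\kappa')$ with $m_a\le U_k<m_{a+1}$. Take $x=m_a/n$.

After the first $\ell(x)$ indices of the stage, (5) applies at every multiple of $\ell(x)$. By Lemma 7, each such multiple ends the stage with conditional probability at least $c_0/12$. The expected length of the stage is thus at most $C\ell(m_a/n)$. Summing this geometric series gives the first bound.

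**Step 3: the remaining workers.** After $\kappa'$, apply (5) with $x=1/2$. Following an initial delay of $\ell(1/2)$, each multiple of $\ell(1/2)$ multiplies the expectation of $n-U_k$ by at most $1-c_0/2$. This gives the second bound. ∎

**Proof of Theorem 2(a).** Fix $t$ and $m$. The index $\kappa=c_{(m)}(t)+1$ is the first $k$ with $U_k\ge m$, so it is a bounded stopping time. By Lemma 8 and Markov's inequality,

$$\Pr\big(c_{(n+1-m)}(t)\ge\kappa'+y\big)\le C(n/m)\,e^{-y/(CL)}.$$

Hence

$$\mathbb E\Delta_m(t)\le1+CL(n/m)^{1/p}+CL\log(en/m)\le C'L(n/m)^{1/p}.$$

The choice of $L$ below has $L\le C(p,\eta)D$. ∎

### A.4 Progress of MS-PSP

We prove the remaining inequality in Theorem 2(b) with $2\eta$ in place of $\eta$, which suffices. Here $C$ depends only on $p$ and $\eta$. We choose $\varepsilon\in(0,1/2)$ small in terms of $p,\eta$, and then $\gamma\in(0,1)$ small in terms of $p,\eta,\varepsilon$. Set $L=\lceil D'/\gamma\rceil$.

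The idea is to measure time by $\Psi$ and give each block of $L$ steps a deadline. We postpone the deadlines whenever too many gates open late, and then show that postponements are rare.

**Step 1: a clock.** Since everyone is online after $T$, we have $\Psi(t)\ge t-T$. For real $s\ge0$, define

$$P(s)=\min\{t:\Psi(t)\ge sL\}.$$

Taking $S=[n]$ in (2) shows that $\Psi$ rises by at most $2D'$ per slot. Hence $sL\le\Psi(P(s))\le sL+2D'$. We claim that, for $0\le s\le s'$ and $y>0$,

$$\big|\{i:N_i(P(s),P(s')]<(s'-s-y)L\}\big|\le n(3\gamma/y)^p. \tag{6}$$

Indeed, if this set $S$ is nonempty, (2) gives

$$s'L<sL+2D'+(s'-s-y)L+D'(n/|S|)^{1/p}.$$

This also holds when $P(s)=P(s')$. Thus $yL<3D'(n/|S|)^{1/p}$, proving (6).

**Step 2: deadlines.** Let $O_{i,k}$ be the opening time of gate $kL$ of worker $i$, with $O_{i,0}=0$. In the rest of this proof, $k$ indexes blocks. We define deadlines

$$z_k=(1+\eta)k+J_k,\qquad J_0=0,$$

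recursively as follows. The pair $(i,k)$ has *type* $a\in\{0,1,\dots\}$ if

$$P(z_k+\eta2^{a-1})<O_{i,k}\le P(z_k+\eta2^a).$$

Pairs with $O_{i,k}\le P(z_k+\eta/2)$ have no type. Set

$$\delta=\varepsilon(1-2^{-p})2^{-p-2},\qquad Q_a=\delta n2^{-ap}.$$

For each $a$, divide the indices $0,1,\dots$ into consecutive windows of length $2^{a+1}$. Keep a tally that starts at zero in each window. At index $k$, add the number of pairs $(i,k)$ of type $a$. If the tally now exceeds $Q_a$, return it to zero and call this an *$a$-reset*.

Obtain $J_{k+1}$ from $J_k$ by adding $\eta2^a$ for each $a$ that resets at $k$. Then $z_k$ is $\mathcal F_{kL}$-measurable.

**Step 3: most workers meet the deadlines.** We show that in every outcome, for all $k$ and all real $x\ge0$,

$$\big|\{i:\tau_{i,kL}>P(z_k+x)\}\big|\le\varepsilon n(1+x)^{-p}. \tag{7}$$

This is trivial for $k=0$. For $1\le g\le k$, put $s_g=z_k+x-g-\frac\eta2(x+g)$. Then

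$$s_g\ge z_{k-g}+(J_k-J_{k-g})+\tfrac\eta2(x+g). \tag{8}$$

Consider the last gate before step $kL$ at which a worker waits, or gate 0 if it never waits. From the opening of that gate until step $kL$, the worker uses every online slot. So a worker counted in (7) has, for some $g$, one of the following properties:

- (A) $O_{i,k-g}>P(s_g)$.
- (B) $N_i(P(s_g),P(z_k+x)]<gL$.

In case (A), (8) shows that $(i,k-g)$ has a type $a$ satisfying

$$\eta2^a>J_k-J_{k-g}+\tfrac\eta2(x+g).$$

Consequently no $a$-reset occurred at indices $k-g,\dots,k-1$, and $1+x\le x+g<2^{a+1}$. For fixed $a$, the possible indices $k-g$ meet at most two windows. Each window contains at most $Q_a$ type-$a$ pairs with index below $k$ that have not been cleared by a reset before $k$. Case (A) therefore covers at most

$$\sum_{a:\,2^{a+1}>1+x}2Q_a\le\tfrac\varepsilon2\,n(1+x)^{-p}$$

workers.

For case (B), put

$$w_u=(1+x)(1+\eta/4)^u,\qquad h_u=(1+\eta/2)w_u-x,$$

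and choose $u\ge0$ with $w_u\le x+g<w_{u+1}$. Then $z_k+x-s_g\ge h_u$ and $g<h_u-\eta w_u/4$. The worker thus has fewer than $(h_u-\eta w_u/4)L$ online slots in $(P(z_k+x-h_u),P(z_k+x)]$. By (6), case (B) covers at most

$$n\sum_{u\ge0}\Big(\frac{12\gamma}{\eta w_u}\Big)^p\le C\gamma^pn(1+x)^{-p}$$

workers. Taking $\gamma$ small proves (7).

**Step 4: gates are rarely delayed.** Fix $k\ge1$, $x>0$ and $j$ with $2^j\mid k$. Put $y=x+2^j$. Since $z_k+x-y/2\ge z_{k-2^j}+y/2$, (7) bounds the fraction late at depth zero for $(j,kL)$, at time $P(z_k+x-y/2)$, by $2^p\varepsilon y^{-p}$.

If $d\ge1$, split the clock interval $[z_k+x-y/2,\,z_k+x]$ into $d$ equal parts. By (6), the fraction of workers with no online slot in a given part is at most $(12d\gamma/y)^p$. For small $\gamma$ this is at most $\varepsilon y^{-p}$.

A worker late at depth $e$ at the end of part $e$ either had no online slot in that part, or had a neighbour late at depth $e-1$ at its start. Each worker is a neighbour of at most $b_j$ workers. Hence, for every $d\ge0$, the fraction late at depth $d$ at time $P(z_k+x)$ is at most

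$$(2^p+d)\,b_j^d\,\varepsilon y^{-p}.$$

A closed gate needs $r$ late draws at some scale. A union bound gives

$$\Pr\big(O_{i,k}>P(z_k+x)\mid\mathcal F_{kL}\big)\le C\varepsilon^r\sum_{j:\,2^j\mid k}2^{jp(r-1)}(x+2^j)^{-pr}.$$

Take $x=\eta2^{a-1}$. The conditional probability that $(i,k)$ has type $a$ is at most

$$\pi_{a,k}=C\varepsilon^r\sum_{j:\,2^j\mid k}\omega_{j,a},\qquad \omega_{j,a}=2^{jp(r-1)-pr\max(a,j)}.$$

Put $\pi_{a,0}=0$. Because $p(r-1)>1$, splitting the sums at $j=a$ gives

$$\sum_j2^{-j}\omega_{j,a}\le C2^{-a(p+1)},\qquad \sum_j\omega_{j,a}\le C2^{-ap}.$$

There are at most $K2^{-j}$ positive multiples of $2^j$ below $K$, and at most $2^{a+1-j}+1$ in one window. Therefore

$$n\sum_{k<K}\pi_{a,k}\le C\varepsilon^{r-1}K2^{-a}Q_a,\qquad n\sum_{k\in\text{window}}\pi_{a,k}\le C\varepsilon^{r-1}Q_a\le Q_a/2, \tag{9}$$

where the last inequality holds for small $\varepsilon$.

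**Step 5: postponements are small.** Fix $a$ and a window, restricted to indices below $K$. Let $Y$ count its type-$a$ pairs, and let $Z$ count its $a$-resets. Let $\hat\mu$ be the sum of the conditional probabilities that its pairs have type $a$. Let $\mu=n\sum_k\pi_{a,k}$, summed over the same indices.

Then $\hat\mu\le\mu\le Q_a/2$. Conditional independence across workers and orthogonality of martingale increments give $\mathbb E(Y-\hat\mu)^2\le\mu$.

Always $Z\le Y$. If $Z>0$, then $Y>Q_a$ and $Y-\hat\mu\ge Y/2$, so

$$Z\le Y/Q_a\le4(Y-\hat\mu)^2/Q_a^2.$$

Hence $\mathbb EZ\le\mu\min(1,4/Q_a^2)$. Summing over windows and types with (9) gives

$$\mathbb EJ_K\le C\varepsilon^{r-1}\eta K\sum_{a\ge0}\min(Q_a,\,4/Q_a).$$

The $Q_a$ form a geometric sequence with ratio $2^{-p}$, so the last sum is bounded in terms of $p$ alone. For small $\varepsilon$, we obtain $\mathbb EJ_K\le\eta K$.

**Step 6: conclusion.** Put

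$$s=\Psi(T)/L,\qquad K=\lfloor s\rfloor,\qquad k=\lfloor(s-J_K)/(1+\eta)\rfloor\le K.$$

If $k\ge0$, then $z_k\le s$, so $P(z_k)\le T$. By (7) with $x=0$, fewer than half the workers have not completed step $kL$ by time $T$. Thus $M(T)\ge kL$, which also holds trivially if $k<0$. It follows that

$$(\Psi(T)-M(T))_+\le\eta\Psi(T)+LJ_K+L.$$

The expectation of the right side is at most $2\eta\Psi(T)+L$. This completes the proof of Theorem 2. ∎

### A.5 The Square-Root Threshold

**Proof of Theorem 3.** We show that the sample budget leaves many windows in which fairness must be enforced by single draws. Those draws then spread blocking exponentially.

**Step 1: many windows have few draws.** For $3\le q\le q_1$, put $h_q=\lceil2\lambda(2^{-q})\rceil\le3\lambda(2^{-q})$. Divide the positive gate indices into consecutive *$q$-windows* of length $h_q$. Call such a window *quiet* if

$$\sum_{k\in\text{window}}\min(\beta_k^22^{-q},1)\le1/16 .$$

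In a quiet window, $\sum_k\beta_k^2\le2^q/16$.

Let $H=\prod_qh_q$, and let $K$ be a positive multiple of $H$. We claim that, for some $q$, at least half the $q$-windows in $[1,K]$ are quiet. Otherwise, for every $q$,

$$\sum_{k\le K}\min(\beta_k^22^{-q},1)\ge\frac K{96\,\lambda(2^{-q})}.$$

Multiply by $2^{q/2}$ and sum over $q$. Splitting at $2^q=\beta^2$ shows that $\sum_q2^{q/2}\min(\beta^22^{-q},1)\le7\beta$. The sum in (4) would then be at most $672B$, a contradiction.

Divide the indices into *epochs* of length $H$. By the claim, in every initial sequence of epochs, at least half contain a quiet window.

**Step 2: quiet windows contain decisive draws.** Fix a quiet $q$-window $(k_0,k_0+h_q]$. Given the private coin, call a draw position at gate $k$ *decisive* if the gate is closed when that position has value $k_0$ and all others have value $k$. Let $X$ count one worker's decisive positions in the window. We claim that $\mathbb EX>1/8$.

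Suppose not. Keep everyone online for $k_0$ slots, during which they advance in lockstep. Then take $u=\lceil2^{-q}n\rceil$ workers offline forever, and keep the others online. Note that $u\le2^{1-q}n\le n/4$.

Let $V_k$ count the workers whose counter never exceeds $k$. It is determined by the gates with index at most $k$, and $V_{k_0}=u$.

All final counters are at least $k_0$. By monotonicity, a worker can stop forever at gate $k>k_0$ only if a decisive draw, or at least two draws, hit workers counted in $V_{k-1}$. Count the workers that stop at those gates $k$ of the window for which $V_{k-1}\le2u$. Their expected number is at most

$$n\Big(\frac{2u}n\,\mathbb EX+\frac12\Big(\frac{2u}n\Big)^2\sum_k\beta_k^2\Big)\le\frac u4+\frac u4 .$$

If $V_{k_0+h_q}>2u$, this count exceeds $u$. So with probability at least $1/2$, at least $n-2u\ge u$ workers pass every gate in the window. On that event, $\Delta_u(t)\ge h_q+1$ for all large $t$. Hence

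$$\sup_t\mathbb E\Delta_u(t)\ge(h_q+1)/2>\lambda(u/n),$$

contradicting fairness. This proves the claim. Since $X\le\sum_k\beta_k\le2^q/16$, we conclude that

$$\Pr(X\ge1)\ge2^{-q_1}.$$

**Step 3: decisive draws stop the system.** Now take the trace in the theorem, and define $V_k$ for it, so that $V_0=m$.

Consider a quiet window starting after $k_0$. A worker cannot pass it if its first decisive draw hits a worker counted in $V_{k_0}$. Given the earlier gates, these events are independent across workers and have probability at least $2^{-q_1}V_{k_0}/n$.

Apply Lemma 7 with $c_0=2^{-q_1}$. While $V\le n/2$, each epoch containing a quiet window either takes $V$ above $n/2$ or multiplies it by at least $1+c_0/4$, with conditional probability at least $c_0/12$. Thus $V$ exceeds $n/2$ after at most $C(q_1)\log(en/m)$ such epochs in expectation.

By Step 1, the $a$-th such epoch ends by index $2aH$. The median never exceeds an index $k$ with $V_k>n/2$, and the theorem follows. ∎

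### A.6 Consequences

**Proof of Proposition 1.** Let an online worker step in slot $t$ whenever its counter is below $\lfloor t/2\rfloor$. A worker trails this target by at most $y$, and catches up within $y$ slots of returning. At most two workers trail at any time. Thus $\Delta_1,\Delta_2\le y$ and all other spreads vanish. This schedule is $\lambda$-fair, and $M(T)=\lfloor T/2\rfloor$.

For weighted PSP, (5) holds with $c_0=a$ and $\ell(x)=s+1$ for every $x$. The proof of Lemma 8 then has $O(\log(en/m))$ stages, each of bounded expected length. As in the proof of Theorem 2(a),

$$\mathbb E\Delta_m(t)\le C(a,s)\log(en/m).$$

Apply Lemma 6 to each outage, with $S$ the single offline worker. ∎

**Proof of Corollary 4.** Call $t$ *bad* if $\frac1n\sum_iW_i(t)^p>4D^p$. By Markov's inequality, the expected number of bad times in $(0,T]$ is at most $T/4$.

Unrolling (2) partitions $(0,T]$ into intervals, each with a set $S$ and a charge. Call an interval of length $h$ *cheap* if its charge is below $\rho h/(4\cdot4^{1/p})$. Then every member of $S$ has fewer than $\rho h/4$ online slots in it, and

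$$(|S|/n)(\rho h/4)^p>4D^p.$$

At every time in the second half of the interval, each member of $S$ has backlog above $\rho h/4$. These times, at least $h/2$ of them, are bad.

Cheap intervals therefore have expected total length at most $T/2$. Hence $\mathbb E\Psi(T)\ge\rho T/(8\cdot4^{1/p})$. Apply Theorem 2(b) conditionally on the trace. ∎

**Proof of Corollary 5.** The probability bound follows from Theorem 2(b) and Markov's inequality.

**Step 1: inversions.** Call steps $(i,k)$ and $(j,k')$ *inverted* if $k<k'\le K$ and $\tau_{j,k'}<\tau_{i,k}$. Let $I$ count the inverted pairs, and let $I_{ik}$ count those involving $(i,k)$.

Apply Lemma 8 with $\kappa=k$, $t=\tau_{i,k}-1$ and $m=m_{ik}=|\{j:\tau_{j,k}\ge\tau_{i,k}\}|$. It gives

$$\mathbb E\Big[\sum_j(c_j(t)-k)_+\,\Big|\,\mathcal F_k\Big]\le CnD(n/m_{ik})^{1/p}.$$

Since $p>1$, we have $\sum_i(n/m_{ik})^{1/p}\le\sum_{m\le n}(n/m)^{1/p}\le Cn$. Therefore $\mathbb EI\le Cn^2KD$.

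**Step 2: steps with the same index read nearby models.** Suppose $\tau_{i,k}\le\tau_{j,k}$. An update made in slots $[\tau_{i,k},\tau_{j,k})$ has index $k$, occurs in slot $\tau_{i,k}$, or is inverted with $(i,k)$ or $(j,k)$. Hence

$$\|x_{ik}-x_{jk}\|\le\frac{\alpha G}n(2n+I_{ik}+I_{jk}).$$

The average of this bound over $i,j,k$ has expectation at most $C\alpha GD$.

**Step 3: few steps are unfinished.** Put $u_i=(K-c_i(T))_+$. If $M(T)\ge K$, more than half the workers have completed step $K$, so

$$I\ge\frac n4\sum_i(u_i-1)_+^2.$$

On this event, Cauchy–Schwarz gives $\frac1n\sum_iu_i\le1+2\sqrt I/n$. The right side has expectation at most $C\sqrt{KD}$.

**Step 4: combine.** Let $x^*$ minimise $F$. The aggregated subgradients $\frac1n\sum g_i$ of the individual slots have squared norms summing to at most $G^2K$. Telescoping the squared distance to $x^*$, and charging $GR$ for each unfinished step, gives

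$$\frac1n\sum_{i,k}\big(f_i(x_{ik})-f_i(x^*)\big)\le\frac{R^2}{2\alpha}+\frac{\alpha G^2K}2+\frac{GR}n\sum_iu_i .$$

By convexity, $F(\bar x)\le\frac1{n^2K}\sum_{i,j,k}f_i(x_{jk})$. Also $f_i(x_{jk})\le f_i(x_{ik})+G\|x_{ik}-x_{jk}\|$. With Steps 2 and 3, the expected error on $\{M(T)\ge K\}$ is at most

$$\frac{R^2}{2\alpha K}+C\alpha G^2D+CGR\sqrt{D/K}.$$

Substituting $\alpha=R/(G\sqrt{DK})$ completes the proof. ∎
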